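\documentclass[final]{siamltex}

\usepackage{amsmath,amsfonts,amssymb}

\title{The singular value plot determines a generic time-delay system with at least two delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Hi}{{\cal H}_\infty}
\newcommand{\Lxi}{\mathcal{L}_{\xi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\mathop{\mathrm{tr}}}
\newcommand{\adj}{\mathop{\mathrm{adj}}}
\newcommand{\ran}{\mathop{\mathrm{range}}}
\newcommand{\pr}{\mathrm{pr}}

\begin{document}
\maketitle

\begin{abstract}
We consider the inverse of the problem that underlies the computation of $\Hi$ norms: to what extent is a system determined by its singular value plot? Without delays, a multivariable system generally shares its plot with a continuum of essentially different systems of the same order. We show that two delays remove this ambiguity. The results concern retarded systems with either a delayed feedthrough term and at least one state delay, or no feedthrough term and at least two state delays. The order must be at least three, and at least the number of inputs and of outputs. For almost every such system, the largest singular value on an arbitrarily short frequency interval determines the delays and the whole transfer matrix, among all systems with the same dimensions and number of delays. The only remaining freedom consists of constant orthogonal transformations of the inputs and outputs, and transposition. If the class has $r$ essential parameters, then the gains at $r+1$ frequencies in general position suffice, while $r-1$ do not. The proof combines the rigidity of determinantal representations of a surface with a degeneration to input and output weights of rank one.
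\end{abstract}

\section{Introduction}

In multivariable control the robustness and performance of a system are read from its singular value plot, whose highest peak is the $\Hi$ norm. The plot shows neither the phase of the response nor the input and output directions. In this article we investigate how much information is actually lost, for transfer functions of the form
\begin{equation}\label{transfer}
G(\lambda)=C\Big(\lambda I-A_0-\sum_{i=1}^m A_ie^{-\lambda\tau_i}\Big)^{-1}B+De^{-\lambda\tau_0}.
\end{equation}
Here $A_i\in\R^{n\times n}$, $B\in\R^{n\times n_u}$, $C\in\R^{n_y\times n}$, $D\in\R^{n_y\times n_u}$, and the delays $\tau_i$ are nonnegative.

The direct problem is well understood. Michiels and Gumussoy \cite{MG} associate with (\ref{transfer}) a derivative operator $\Lxi$ with a nonlocal boundary condition, which takes over the role of the Hamiltonian matrix of \cite{BBK}. Their method for the $\Hi$ norm rests on the following result.

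\begin{proposition}\label{propintro}
Let the system be stable and let $\xi>0$ be such that $D^TD-\xi^2I$ is nonsingular. For $\omega\geq0$, the number $\xi$ is a singular value of $G(j\omega)$ if and only if $j\omega$ is an eigenvalue of $\Lxi$.
\end{proposition}

Our question is therefore also the inverse spectral problem for the operators $\Lxi$. Some ambiguity is unavoidable. We call $G$ and $\tilde G$ \emph{equivalent} if
\[
\tilde G=UGV\quad\mbox{or}\quad\tilde G=UG^TV,
\]
with $U$ and $V$ constant real orthogonal matrices. Equivalent systems have the same plot. Without delays the converse is far from true. For a single input and output, zeros can be reflected in the imaginary axis, which is why Bode's gain-phase relation needs a minimum phase assumption. For several inputs or outputs there are continuous families of inequivalent systems with the same plot (Example~\ref{exfree}).

We consider two classes of systems (\ref{transfer}), both with at least two delays:
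\begin{itemize}
\item[(I)] $m\geq1$, and all matrices and delays are free;
\item[(II)] $m\geq2$, $D=0$, and the other matrices and $\tau_1,\ldots,\tau_m$ are free.
\end{itemize}
A system is \emph{generic} in its class if the entries of its free matrices are algebraically independent over $\Q$ and its free delays are linearly independent over $\Q$. Almost every system is generic. The main result is the following.

\begin{theorem}\label{theomain}
Let $n\geq\max\{3,n_u,n_y\}$ and let $G$ be generic in class {\rm(I)} or {\rm(II)}. Let $\tilde G$ be any system of the form (\ref{transfer}) with the same $n,m,n_u,n_y$, and with arbitrary matrices and delays. Suppose that $G(j\omega)$ and $\tilde G(j\omega)$ have a singular value in common for all $\omega$ in a bounded infinite set. Then $G$ and $\tilde G$ are equivalent, and they have the same free delays, up to the numbering of the state delays.

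Moreover, unless $G$ is in class {\rm(I)} with $n_u=n_y=1$, there are a real nonsingular $S$ and real orthogonal $U,V$ such that
\begin{equation}\label{similar}
\tilde A_i=SA_iS^{-1},\quad\tilde B=SBV,\quad\tilde C=UCS^{-1},\quad\tilde D=UDV,
\end{equation}
possibly after replacing $\tilde G$ by its dual system $(\tilde A_i^T,\tilde C^T,\tilde B^T,\tilde D^T)$.
\end{theorem}

In particular, a short arc of the top curve of the plot determines the phases of all $n_un_y$ channels, up to equivalence. No stability or minimum phase assumption is made, and in class (I) the matrix $D$ and the delay $\tau_0$ are among the unknowns. Theorem~\ref{theosamples} replaces the arc by a nearly minimal number of points. Corollary~\ref{colopen} shows that, if the delays are bounded a priori, uniqueness holds on an open and dense set, which contains systems with rational data and commensurate delays.

The identifiability of time-delay systems has been studied for data that include the phase, see \cite{orlov,lunel}. For scalar functions, two mechanisms that recover a phase from a modulus are classical. One is the irreducibility of polynomials in several variables \cite{bruck,hayes}, and the other is the reference beam of holography \cite{leith}, played here by $De^{-\lambda\tau_0}$. We use both ideas, and for $n_u=n_y=1$ they essentially settle the uniqueness of $G$. In the multivariable case they only yield certain determinants and traces, and the difficulty is to recover matrices from these.

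The closest matrix results known to us establish finiteness rather than uniqueness. Fortier Bourque and Ransford \cite{ransford} prove that, outside an exceptional set, the singular values of $zI-A$ for all complex $z$ leave finitely many possibilities for $A$ up to unitary similarity. Reichstein and Vistoli \cite{RV} prove that the joint characteristic polynomial of three or more general matrices leaves finitely many similarity classes. We need a variant of the latter result in which one matrix has low rank. The main step is then to eliminate all these classes but one and its transpose.

\smallskip

The article is organized as follows. In Section~\ref{sectheo} the delays are recovered and the hypothesis is turned into polynomial identities. In Section~\ref{secpencil} we solve a uniqueness problem for matrix pencils. Section~\ref{secunique} contains the proof of Theorem~\ref{theomain} and its consequences. Examples are given in Section~\ref{secex} and concluding remarks in Section~\ref{seccon}.

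\subsection*{Notations and assumptions} We use the following notations:

\medskip

\begin{tabular}{ll}
$j$: & imaginary unit\\
$\sigma_1(M)$: & largest of the $\min\{n_u,n_y\}$ singular values of $M\in\C^{n_y\times n_u}$\\
$\adj M$, $\tr M$: & adjugate and trace of $M$\\
$\overline K$: & algebraic closure in $\C$ of a subfield $K$\\
$\PP^l$, $\PP\mathcal{S}$: & complex projective space, set of lines in a vector space $\mathcal{S}$\\
$Y\sim Y'$: & linear equivalence of divisors on a curve
\end{tabular}

\medskip

A point of an irreducible variety is \emph{generic over $K$} if it lies in no proper subvariety defined over $K$. We work throughout under the following assumption.

\begin{assumption}\label{asintro}
$n\geq3$ and $n\geq n_y\geq n_u$.
\end{assumption}

The condition $n_y\geq n_u$ is no restriction, since both systems can be transposed.

\section{Theoretical basis}\label{sectheo}

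In this section $G$ and $\tilde G$ are as in Theorem~\ref{theomain}. A tilde marks the quantities belonging to $\tilde G$.

\subsection{Relations with a polynomial identity}

Let $\Lambda\subset\R$ be the group generated by the delays of both systems, and write $z^\gamma$ for the function $e^{-\lambda\gamma}$. The $z^\gamma$, $\gamma\in\Lambda$, span a ring $\C[\Lambda]$ of Laurent polynomials in finitely many variables. The function $\lambda$ is transcendental over its field of fractions $\F$. Since $G$ is generic, the functions $z_i=z^{\tau_i}$ are algebraically independent. We put
\[
\Delta=\lambda I-A_0-\sum_{i=1}^mA_iz_i,\qquad d=\det\Delta,\qquad G_0=C\Delta^{-1}B,
\]
so that $G=G_0+z_0D$. For a matrix function $M$, let $M^\dagger$ be obtained by transposition and the substitutions $\lambda\mapsto-\lambda$, $z^\gamma\mapsto z^{-\gamma}$. The squared singular values of $G(j\omega)$ are the roots, at $\lambda=j\omega$, of
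\[
\chi(\mu)=\det(\mu I-G^\dagger G).
\]
By Schur complements $dd^\dagger\chi$ is a polynomial in $\lambda,\mu,z_i^{\pm1}$ and the entries of the matrices. For $\mu=\xi^2$ it is, up to a factor independent of $\lambda$, the characteristic function of $\Lxi$ in \cite{MG}.

\begin{lemma}\label{lemirr}
The polynomial $\chi$ is irreducible over $\F(\lambda)$.
\end{lemma}

\noindent\textbf{Proof.\ } Let $q=n_u$, let $\Pi$ be the cyclic permutation matrix of size $q$, and let $\zeta$ be a primitive $q$th root of unity. Specialize $z_1$ to $2$, the other $z_i$ to $1$, and $D,A_2,\ldots,A_m$ to zero. Specialize the remaining matrices such that
\[
A_0+\tfrac12A_1=0,\quad A_0+2A_1=\Pi\oplus0,\quad B^T=[I\ \ 0],\quad C^TC=\mathrm{diag}(\zeta,\ldots,\zeta^q)\oplus0.
\]
Then $\chi$ becomes $\mu^q-(-\lambda)^{-q}(\lambda^q-1)^{-1}$. By Eisenstein's criterion at $\lambda=1$, this is irreducible over $\Omega(\lambda)$ for every field $\Omega$ of characteristic zero.

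By genericity the specialization is a well-defined ring homomorphism. It extends to a place of $\F$, and then to a place of $\F(\lambda)$ that leaves $\lambda$ transcendental. The coefficients of $\chi$ are finite at this place, because $d$ is monic in $\lambda$. Hence so are those of its monic factors, and a factorization of $\chi$ would specialize to a factorization. \hfill$\Box$

\subsection{Determination of the delays}

\begin{proposition}\label{propdelay}
We have $\tilde\chi=\chi$ and $\tilde d=d$. After renumbering, $\tilde\tau_i=\tau_i$ for $1\leq i\leq m$. In class {\rm(I)} we have $\tilde\tau_0=\tau_0$, and in class {\rm(II)} we have $\tilde D=0$.
\end{proposition}

\noindent\textbf{Proof.\ } The resultant of $\chi$ and $\tilde\chi$ is a quotient of entire functions of $\lambda$. It vanishes on a set with an accumulation point, hence identically. Both polynomials are monic of degree $n_u$, so Lemma~\ref{lemirr} gives $\tilde\chi=\chi$. In particular $\tilde G^\dagger\tilde G$ has the same trace as $G^\dagger G$, namely
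\begin{equation}\label{trace}
\tr G^\dagger G=\tr D^TD+\lambda^{-1}\tr(D^TCB)\,(z_0^{-1}-z_0)+O(\lambda^{-2}).
\end{equation}
The two terms displayed give the statements on $\tilde D$ and $\tilde\tau_0$.

The polynomial $d$ is irreducible in $\lambda,z_1,\ldots,z_m$, as it specializes to $\lambda^n-z_1$. As a rational function of $\lambda$, the trace (\ref{trace}) is proper and not constant. Its denominator divides $dd^\dagger$ and is invariant under $\dagger$, so it is $\pm dd^\dagger$. Consequently $d$ divides $\tilde d\tilde d^\dagger$ in $\F[\lambda]$.

Let $g$ be a monic common divisor of $d$ and $\tilde d^\dagger$. Its coefficients lie in $\C[\Lambda]$, which is integrally closed. The lowest exponent of $z$ is additive under products, it is at most zero for a monic polynomial, and it is zero for $d$. Hence it is zero for $g$. In the same way the highest exponent in $g$ is zero, because $g$ divides $\tilde d^\dagger$. Thus $g\in\C[\lambda]$, and $g=1$ by the irreducibility of $d$. It follows that $d$ divides $\tilde d$, so $\tilde d=d$. The coefficient of $\lambda^{n-1}$ now gives
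\[
\tr A_0+\sum_{i=1}^m(\tr A_i)z^{\tau_i}=\tr\tilde A_0+\sum_{i=1}^m(\tr\tilde A_i)z^{\tilde\tau_i}.
\]
The traces on the left are nonzero and the $\tau_i$ are positive and distinct. This identifies the state delays. \hfill$\Box$

From now on both systems are expressed in the same independent variables $z_i$. Put
\[
Q=C^TC,\qquad R=BB^T,\qquad
E=\left\{\begin{array}{ll}BD^TC&\mbox{in class (I)},\\ A_m&\mbox{in class (II)}.\end{array}\right.
\]

\begin{lemma}\label{lemdata}
In class {\rm(I)} the two systems have the same polynomial $\det(\Delta-\nu E)$, where $\nu$ is a new variable, and the same polynomial
\[
\tr\big(R\,\adj(\Delta^\dagger)\,Q\,\adj(\Delta-\nu E)\big)\quad\mbox{modulo }d^\dagger.
\]
In class {\rm(II)} they have the same polynomial $\tr(R\,\adj(\Delta^\dagger)\,Q\,\adj\Delta)$.
\end{lemma}

\noindent\textbf{Proof.\ } In class (II) the polynomial is $dd^\dagger\tr G^\dagger G$. In class (I), $\chi$ determines
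\[
\det(I-\nu z_0G^\dagger G)=\det\big(I-\nu D^TG_0-\nu z_0(D^TD+G_0^\dagger G_0)-\nu z_0^2G_0^\dagger D\big).
\]
At $z_0=0$ we obtain $\det(I-\nu D^TG_0)=\det(\Delta-\nu E)/d$. The logarithmic derivative with respect to $z_0$ at that point gives
\[
\tr\big((I-\nu D^TG_0)^{-1}D^TD\big)+\tr\big(R\,(\Delta^\dagger)^{-1}Q\,(\Delta-\nu E)^{-1}\big).
\]
Multiply by $d^\dagger\det(\Delta-\nu E)$. The first term becomes a polynomial multiple of $d^\dagger$, because $(I-\nu D^TG_0)^{-1}=I+\nu D^TC(\Delta-\nu E)^{-1}B$. \hfill$\Box$

Thus a delayed feedthrough term acts as an additional state delay, with a coefficient matrix of rank $n_u$. This allows us to treat both classes together.

\section{A uniqueness problem for matrix pencils}\label{secpencil}

Fix $1\leq k\leq n$. In this section a \emph{triple} $(A_0,A_1,E)$ consists of complex $n\times n$ matrices with $\mathrm{rank}\,E\leq k$. Its pencil is
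\[
P(\lambda,u,\nu)=\lambda I-A_0-uA_1-\nu E.
\]
We fix a triple that is generic over $\Q$, and let $K$ be the algebraic closure of the field generated by its entries. A tilde marks a second triple with $\det\tilde P=\det P$.

By genericity $A_0$ and $A_1$ have $n$ distinct nonzero eigenvalues, $E$ has $k$ distinct nonzero eigenvalues, and $E$ annihilates no left or right eigenvector of $A_0$ or $A_1$. We also use the following observation.

\begin{remark}\label{remtranspose}\rm
Let $A$ and $M$ be a generic pair, with $M$ of prescribed positive rank. In an eigenbasis of $A$ the matrix $M$ has no zero entries, so only scalars commute with both. If the rank is at least two, then $(A,M)$ is not similar to $(A^T,M^T)$. Indeed, in this basis a similarity would be diagonal, and would force $M_{12}M_{23}M_{31}=M_{21}M_{32}M_{13}$.
\end{remark}

\subsection{Determinantal representations}

Let $X\subset\PP^3$ be the projective closure of the surface $\det P=0$, and let $o$ be the point at infinity of the $\nu$-axis. Let $\mathcal{C}_1$ be the section of $X$ by the plane $\nu=0$. Let $\mathcal{C}_2$ be the strict transform of its section by the plane $u=0$, after blowing up $o$. We denote the coordinate $\lambda$ on $\mathcal{C}_i$ by $\lambda_i$.

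\begin{lemma}\label{lemgeo}
The surface $X\setminus\{o\}$ is smooth and has a finitely generated Picard group. The curves $\mathcal{C}_1$ and $\mathcal{C}_2$ are smooth and irreducible, and $\mathcal{C}_1$ has positive genus. The map $\lambda_1$ has degree $n$, is unramified over $\infty$, and has a single transposition as monodromy at each branch value. The map $\lambda_2$ has degree $k$, and takes distinct finite values at the points above $o$.
\end{lemma}

\noindent\textbf{Proof.\ } Let $k<n$. Up to left multiplication by a constant matrix, the homogenized pencil is a general matrix of linear forms whose last $n-k$ rows do not involve $\nu$. On the blow-up of $\PP^3$ at $o$, with hyperplane class $H$ and exceptional divisor $H_0$, it is therefore a general morphism
\[
\mathcal{O}^n\longrightarrow\mathcal{O}(H)^k\oplus\mathcal{O}(H-H_0)^{n-k}.
\]
The target is globally generated. By generic transversality \cite{kleiman}, the degeneracy locus is smooth outside the locus of corank at least two. The latter has codimension four and is empty. The degeneracy locus has the ample class $kH+(n-k)(H-H_0)$. By the Lefschetz hyperplane theorem it is connected and its first Betti number is zero. Hence its Picard group is finitely generated, and so is that of its open subset $X\setminus\{o\}$. For $k=n$ the same argument applies in $\PP^3$.

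Applied in the two planes, this argument shows that $\mathcal{C}_1$ and $\mathcal{C}_2$ are smooth and connected. The genus of $\mathcal{C}_1$ is $(n-1)(n-2)/2$. Since the family of pencils is invariant under linear changes of coordinates, $\lambda_1$ is a projection from a general point, which gives its branching. The map $\lambda_2$ is the projection from $o$, and it is injective on the exceptional curve. Its $k$ poles correspond to the nonzero eigenvalues of $E$, and do not lie above $o$. \hfill$\Box$

At a smooth point of a determinantal hypersurface the matrix has corank one. Hence kernel and cokernel of $\tilde P$ are line bundles on $X\setminus\{o\}$ and on $\mathcal{C}_1$. We use the standard description of determinantal representations by these bundles, see \cite{beauville}. The graded cokernel module of $\tilde P$ is Cohen--Macaulay, so it is the module of twisted sections of the cokernel bundle on $X\setminus\{o\}$, and $\tilde P$ is its minimal presentation. Since the coefficient of $\lambda$ is $I$, the bundle determines the triple up to similarity. Likewise, either bundle on $\mathcal{C}_1$ determines $(\tilde A_0,\tilde A_1)$ up to similarity.

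\begin{proposition}\label{proprigid}
The triples with $\det\tilde P=\det P$ form finitely many similarity classes. Each class contains a triple with entries in $K$.
\end{proposition}

\noindent\textbf{Proof.\ } These triples form a variety defined over $K$. By Lemma~\ref{lemgeo} it is a countable union of similarity classes. No such triple has a proper invariant subspace, because $\det P$ is irreducible. So all classes have the same dimension, and are therefore closed. A complex irreducible variety is not a countable union of proper closed subsets. Hence the classes are the irreducible components, and these are defined over $K$. \hfill$\Box$

\subsection{Weights of rank one}

For $\theta=(s,\epsilon,\eta)\in\C^3$ put
\[
P_1=P(s-\lambda,u,\eta/\nu),\qquad P_2=P(\lambda,\epsilon/u,\nu).
\]
For symmetric matrices $Q,R$, which we call weights, let $\beta_\theta(Q,R)$ be the remainder of
\[
\tr\big(R\,(\adj P_1)^T\,Q\,\adj P_2\big)
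\]
on division by $\det P_1$, as polynomials in $\lambda$. It belongs to a fixed finite-dimensional space of Laurent polynomials in $\lambda,u,\nu$. It is polynomial in $\theta$ and bilinear in $(Q,R)$. Both $\det P$ and $\beta_\theta(Q,R)$ are unchanged by the operations
\[
\begin{array}{ll}
\mbox{similarity:}&(A_0,A_1,E,Q,R)\mapsto(SA_0S^{-1},SA_1S^{-1},SES^{-1},S^{-T}QS^{-1},SRS^T),\\
\mbox{duality:}&(A_0,A_1,E,Q,R)\mapsto(A_0^T,A_1^T,E^T,R,Q).
\end{array}
\]
Let $W_b=\ran E$. We work in one of two settings:
\begin{itemize}
\item[(a)] $W_c=\C^n$, and all weights are called admissible;
\item[(b)] $k\geq2$, $W_c=\ran E^T$, and weights are admissible for a triple if the ranges of $R$ and $Q$ lie in those of its third matrix and of the transpose of that matrix, respectively.
\end{itemize}
Let $(s,b,c)$ be generic over $K$ in $\C\times W_b\times W_c$, and put $\theta_0=(s,0,0)$.

\begin{proposition}\label{propone}
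Let the second triple have entries in $K$, and let $\tilde Q,\tilde R$ be nonzero admissible weights for it.
\begin{enumerate}
\item We have $\tilde\beta_{\theta_0}(\tilde Q,\tilde R)\neq0$.
\item Suppose that $\tilde\beta_{\theta_0}(\tilde Q,\tilde R)=\beta_{\theta_0}(cc^T,bb^T)$. Then a similarity, possibly preceded by duality, transforms the second triple into the first, and $\tilde Q,\tilde R$ into multiples of $cc^T,bb^T$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.\ } Consider the curve
\[
\Gamma=\{(\pi_1,\pi_2)\in\mathcal{C}_1\times\mathcal{C}_2:\ \lambda_1(\pi_1)=s-\lambda_2(\pi_2)\},
\]
with projections $\pr_1,\pr_2$. The maps $\lambda_1$ and $s-\lambda_2$ have no common branch value, so $\Gamma$ is smooth. Loops around the branch values of $\lambda_1$ generate the full symmetric group on its fibre, and act trivially on the fibre of the other map. Hence $\Gamma$ is irreducible.

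On $\mathcal{C}_i$ write $\adj P=v_iw_i^T$ and $\adj\tilde P=\tilde v_i\tilde w_i^T$, with vectors of rational functions defined over $K$. These are right and left null vectors. The values of each of them span $\C^n$, since they include the eigenvectors at $u=\nu=0$. On a general fibre of $\lambda_1$ the $n$ values of $\tilde v_1$ form a basis, being eigenvectors of $\tilde A_1^{-1}(\lambda_1I-\tilde A_0)$ for distinct eigenvalues. The same holds for $\tilde w_1$, $v_1$ and $w_1$. On $\Gamma$ we have
\begin{equation}\label{product}
\tilde\beta_{\theta_0}(\tilde Q,\tilde R)=(\tilde v_1^T\tilde Q\tilde v_2)\,(\tilde w_1^T\tilde R\tilde w_2).
\end{equation}
If the first factor vanished identically, the basis property would give $\tilde Q\tilde v_2=0$ and then $\tilde Q=0$. The second factor is similar. This proves the first statement.

We prove the second in four steps. For a nonzero vector $f$ of rational functions, let $(f)$ be the divisor given by the least order of its entries. The number $\delta(f)=-\deg(f)$ is nonnegative, and it is zero only if $f$ has constant direction. Let $K_1=\overline{K(b,c)}$.

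\smallskip
\emph{Step 1: the zeros.} Let $N_i=(c^Tv_i)(w_i^Tb)$. By hypothesis (\ref{product}) equals $N_1N_2$. Define
\[
\begin{array}{c}
Y_i=(N_i)-(\tilde v_i)-(\tilde w_i),\\[2pt]
F=(\tilde v_1^T\tilde Q\tilde v_2)-(\tilde v_1)-(\tilde v_2),\qquad
F'=(\tilde w_1^T\tilde R\tilde w_2)-(\tilde w_1)-(\tilde w_2).
\end{array}
\]
The $Y_i$ are divisors on $\mathcal{C}_i$, defined over $K_1$. The divisors $F,F'$ on $\Gamma$ are effective, and
\begin{equation}\label{split}
F+F'=\pr_1^*Y_1+\pr_2^*Y_2.
\end{equation}
Away from $o$ both homogenized pencils have corank one. There, $Y_i$ consists of the points where $c$ or $b$ annihilates the right or left null vector of $P$, respectively. This does not happen where $\lambda_i=\infty$, because there the null vectors are eigenvectors of $A_1$ or $E$ that $E$ does not annihilate. So $\lambda_i$ is finite on the support of $Y_i$. As $s\notin K_1$, the two terms on the right of (\ref{split}) have disjoint supports. Moreover, above each point of $Y_2$ lies a general fibre of $\lambda_1$.

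We claim that $\lambda_2$ is injective on the support of $Y_2$. This is clear if $k=1$, so let $k\geq2$. The points above $o$ have distinct values, all in $K$. Elsewhere $E$ does not annihilate the null vectors, so the zeros due to $c$ and to $b$ are not defined over $K$. Their values lie in $\overline{K(c)}\setminus K$ and $\overline{K(b)}\setminus K$, and these sets are disjoint. Finally, on a general fibre of $\lambda_2$ the $k$ vectors $Ev_2$ are independent, being eigenvectors of $E(\lambda_2I-A_0)^{-1}$. Two zeros due to $c$ in one fibre would thus impose two independent linear conditions on $c\in W_c$, over a field of transcendence degree one over $K$. This contradicts the genericity of $c$. The same holds for $b$.

\smallskip
\emph{Step 2: $F$ has equal multiplicities at the $n$ points above each point $\pi$ of $Y_2$.} Let $F_\pi$ be the part of $F$ above $\pi$. We regard it as a divisor on $\mathcal{C}_1$, supported on the fibre $\lambda_1=s-\lambda_2(\pi)$. Call $\pi$ unbalanced if $F_\pi$ is not a multiple of this fibre.

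We have $F\sim-\pr_1^*(\tilde v_1)-\pr_2^*(\tilde v_2)$, and all fibres of $\lambda_1$ are linearly equivalent. So the class of $\pr_{1*}F$ is defined over $K$. Remove from $\pr_{1*}F$ the part supported on $Y_1$ and the balanced terms. It follows that the sum of the unbalanced $F_\pi$ has a class defined over $K_1$.

Suppose that unbalanced points exist. Order $\C$ lexicographically. Take the unbalanced $\pi$ with the largest $\lambda_2(\pi)$, and the largest branch value $\alpha$ of $\lambda_1$. At $s=\lambda_2(\pi)+\alpha$ the fibre belonging to $\pi$ is branched, and by Step~1 no other unbalanced fibre is. Hence the Galois group of these fibres over $K_1(s)$ contains a transposition of the fibre of $\pi$ that fixes the other fibres pointwise. The group induces all permutations on the fibre of $\pi$, so by conjugation it contains every such transposition.

Exchanging two points $y,y'$ with different multiplicities gives $l(y-y')\sim0$ for some integer $l\neq0$. Torsion classes are defined over $K$, so the class of $y-y'$ is Galois invariant. With a third point $y''$ of the fibre we obtain $y-y'\sim y-y''$. Hence $y'\sim y''$, which is impossible on a curve of positive genus.

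\smallskip
\emph{Step 3: $\tilde Q$ and $\tilde R$ have rank one.} By Step~2 and (\ref{split}) we can write $Y_2=Y'+Y''$, with $Y',Y''\geq0$, $F\geq\pr_2^*Y'$ and $F'\geq\pr_2^*Y''$. The basis property gives
\begin{equation}\label{ineq}
(\tilde Q\tilde v_2)-(\tilde v_2)\geq Y',\qquad(\tilde R\tilde w_2)-(\tilde w_2)\geq Y''.
\end{equation}
Since $\deg Y_2=\delta(\tilde v_2)+\delta(\tilde w_2)$, taking degrees yields
\[
\delta(\tilde Q\tilde v_2)+\delta(\tilde R\tilde w_2)\leq0.
\]
So both vectors have constant direction, and equality holds in (\ref{ineq}). Thus $\tilde Q=\tilde c\tilde c^T$ and $\tilde R=\tilde b\tilde b^T$, and (\ref{product}) is $\tilde N_1\tilde N_2$ with $\tilde N_i=(\tilde c^T\tilde v_i)(\tilde w_i^T\tilde b)$. By the equality in (\ref{ineq}), $\tilde N_2$ has the same divisor as $N_2$. Hence $\tilde N_2/N_2$ is constant, and then so is $\tilde N_1/N_1$.

\smallskip
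\emph{Step 4: identification of the triple.} On $\mathcal{C}_1$ put $Z=(c^Tv_1)-(v_1)$ and $Z'=(w_1^Tb)-(w_1)$, and define $\tilde Z,\tilde Z'$ similarly. These four effective divisors have degree $n(n-1)/2$, and $\tilde Z+\tilde Z'=Z+Z'$.

The map $\mathcal{C}_1\to\PP^{n-1}$ given by $v_1$ is injective. Indeed, two points with a common null vector would span a line contained in $\mathcal{C}_1$. We use the uniform position theorem \cite[Ch.~III, \S1]{ACGH}: a general hyperplane section of such a curve consists of distinct points, and its monodromy group is the full symmetric group. By Zariski's theorem on general line sections this remains true in a general pencil of hyperplanes. The space $W_c$ contains such a pencil, since it has dimension at least two and $E$ is generic with respect to $(A_0,A_1)$.

So $Z$ is reduced and disjoint from $Z'$, and the Galois group over $\overline{K(b)}(c)$ induces all permutations of its points. The class of $\tilde Z$ is defined over $K$. If $\tilde Z$ contained one point of $Z$ but not another, exchanging the two would make them linearly equivalent. Therefore $\tilde Z=Z$ or $\tilde Z'=Z$.

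After duality we may assume $\tilde Z=Z$. Then the two kernel bundles on $\mathcal{C}_1$ are isomorphic. After a similarity over $K$ we have $\tilde A_0=A_0$ and $\tilde A_1=A_1$. Now $\tilde Z=Z$ and $\tilde Z'=Z'$ show that $\tilde c$ and $\tilde b$ are multiples of $c$ and $b$.

By Step~3 the polynomials $c^T\adj\tilde P(\lambda,0,\nu)\,b$ and $c^T\adj P(\lambda,0,\nu)\,b$ are proportional on $\mathcal{C}_2$. They have degree less than $n$ in $\lambda$ and agree for $\nu=0$, so they are equal. Divide by the determinant and differentiate at $\nu=0$. With $T=(\lambda I-A_0)^{-1}$ we obtain
\[
c^TT(\tilde E-E)Tb=0.
\]
By genericity this holds for all $c\in W_c$ and $b\in W_b$. In setting (a) it gives $(\tilde E-E)Tb=0$. In setting (b), admissibility shows that the generic vector $b$ lies in $\ran\tilde E$, so $\ran\tilde E=W_b$. Since $ET$ is injective on $W_b$ for large $\lambda$, we again get $(\tilde E-E)Tb=0$. The vectors $Tb$ span $\C^n$ as $\lambda$ varies, so $\tilde E=E$. \hfill$\Box$

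\subsection{General weights}

We say that $(\theta,Q,R)$ \emph{degenerates to rank one} if every variety defined over $K$ that contains this point also contains $(\theta_0,cc^T,bb^T)$.

\begin{theorem}\label{theopencil}
Let $Q,R$ be admissible, and let $(\theta,Q,R)$ degenerate to rank one. Suppose that a second triple with admissible weights satisfies
\[
\det\tilde P=\det P,\qquad\tilde\beta_\theta(\tilde Q,\tilde R)=\beta_\theta(Q,R).
\]
Then a similarity, possibly preceded by duality, transforms $(\tilde A_0,\tilde A_1,\tilde E,\tilde Q,\tilde R)$ into $(A_0,A_1,E,Q,R)$.
\end{theorem}

\noindent\textbf{Proof.\ } By Proposition~\ref{proprigid} we may assume that the second triple has entries in $K$. By Proposition~\ref{propone} we have $\beta_{\theta_0}(cc^T,bb^T)\neq0$, and hence $\beta_\theta(Q,R)\neq0$.

Consider the points $(\theta',Q',R')$ for which there are nonzero admissible weights $\tilde Q',\tilde R'$ such that $\beta_{\theta'}(Q',R')$ and $\tilde\beta_{\theta'}(\tilde Q',\tilde R')$ are linearly dependent. They form a closed set defined over $K$, because $\tilde Q'$ and $\tilde R'$ range over projective spaces. This set contains $(\theta,Q,R)$, hence also $(\theta_0,cc^T,bb^T)$. At the latter point both polynomials are nonzero, and after scaling they are equal. By Proposition~\ref{propone} we may therefore assume that the two triples coincide.

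It remains to compare the weights. Let $\mathcal{S}_1,\mathcal{S}_2$ be the spaces of admissible $Q$ and $R$. Let $\Theta$ be the open set of those $\theta'$ for which $\beta_{\theta'}$ has no zero on $\PP\mathcal{S}_1\times\PP\mathcal{S}_2$. It contains $\theta_0$. The morphism
\[
\Psi:\Theta\times\PP\mathcal{S}_1\times\PP\mathcal{S}_2\to\Theta\times\PP^N,\qquad
(\theta',[Q'],[R'])\mapsto(\theta',[\beta_{\theta'}(Q',R')]),
\]
where $\PP^N$ is the projective space of the coefficients, is proper and defined over $K$. By Proposition~\ref{propone} and Remark~\ref{remtranspose}, the fibre through $x_0=(\theta_0,[cc^T],[bb^T])$ contains no other point.

We show that the differential at $x_0$ is injective. Let $(\dot Q,\dot R)$ represent a vector in its kernel. After adding a multiple of $cc^T$ to $\dot Q$, we have on $\Gamma$
\[
(v_1^T\dot Qv_2)(w_1^Tb)(w_2^Tb)=-(c^Tv_1)(c^Tv_2)(w_1^T\dot Rw_2).
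\]
Let $\pi$ be a zero of $c^Tv_2$ that is not defined over $K$. Above $\pi$ the factor $(w_1^Tb)(w_2^Tb)$ does not vanish, and the values of $v_1$ form a basis. So $\dot Qv_2/(c^Tv_2)$ has no pole at $\pi$. It has no pole at a point defined over $K$ either, since the rows of $\dot Q$ lie in $W_c$ and $c$ is generic in $W_c$. Hence it is constant, and the symmetric matrix $\dot Q$ is a multiple of $cc^T$. By the first statement of Proposition~\ref{propone}, $\dot R$ is then a multiple of $bb^T$.

The fibre through $x_0$ is thus a single reduced point. For a proper morphism this is an open condition, here defined over $K$. It therefore also holds at $(\theta,[Q],[R])$. We conclude that $\tilde Q=tQ$ and $\tilde R=t^{-1}R$ for some $t\neq0$, and a scalar similarity removes $t$. \hfill$\Box$

\section{Uniqueness results}\label{secunique}

\subsection{Proof of Theorem~\ref{theomain}}

The delays have been identified in Proposition~\ref{propdelay}. If $G$ is in class (I) and $n_u=n_y=1$, then $\tilde D^2=D^2$ by (\ref{trace}), and $\tilde D\tilde G_0=DG_0$ by the proof of Lemma~\ref{lemdata}. Hence $\tilde G=\pm G$. We exclude this case in what follows.

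In class (I) let $m'=m$ and $k=n_u$. In class (II) let $m'=m-1$ and $k=n$. Put $\bar A=A_0+\cdots+A_{m'}$ and fix $i\in\{1,\ldots,m'\}$.

We introduce redundant parameters, which make the degeneration possible. Choose $s,a,a'$ algebraically independent over the entries of $G$, except that $a'=1$ in class (I). The triple
\begin{equation}\label{slice}
\big(\bar A-A_i+\tfrac s2I,\ \ A_i/a,\ \ E/a'\big)
\end{equation}
is generic. Let $P$ and $K$ belong to it, and form the second triple from $\tilde G$ with the same $s,a,a'$.

In Lemma~\ref{lemdata} set $z_l=1$ for $1\leq l\leq m'$, $l\neq i$. Replace $\lambda$ by $\lambda-s/2$ and $z_i$ by $a/u$, and in class (II) also $z_m$ by $\nu/a'$. Then $\Delta^\dagger$ becomes $P_1^T$. The matrix $\Delta-\nu E$ in class (I), or $\Delta$ in class (II), becomes $P_2$. Here
\[
\theta=(s,a^2,0)\ \mbox{ in class (I)},\qquad\theta=(s,a^2,a'^2)\ \mbox{ in class (II)}.
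\]
Consequently $\det\tilde P=\det P$ and $\tilde\beta_\theta(\tilde Q,\tilde R)=\beta_\theta(Q,R)$. We check the other hypotheses of Theorem~\ref{theopencil}.

In class (II) we use setting (a). The point $(\theta,B,C)$ is generic over $K$, so $(\theta,Q,R)$ degenerates to rank one.

In class (I) the point $(s,a,B,C,D)$ is generic over $K$ subject to $BD^TC=E$. The solutions of this equation of full rank are obtained as follows. The matrix $B$ is any basis matrix of $\ran E$. Independently, $C$ is any matrix of rank $n_y$ whose row space contains that of $E$. Then $D$ is determined. The closure of the resulting pairs $(Q,R)$ contains $(cc^T,bb^T)$ for all $b\in\ran E$ and $c\in\ran E^T$, and even for all $c\in\C^n$ if $n_y>n_u$. For $n_y>n_u$ we use setting (a). For $n_y=n_u\geq2$ we use setting (b). In that case $\mathrm{rank}\,\tilde E\geq\deg_\nu\det\tilde P=k$. So $\tilde E$ and $\tilde E^T$ have the same ranges as $\tilde B$ and $\tilde C^T$, and the weights $\tilde Q,\tilde R$ are admissible.

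Theorem~\ref{theopencil} now provides, for each $i$, a similarity or a similarity combined with duality. It identifies $\bar A,A_i,E,Q,R$ with the corresponding matrices of $\tilde G$. If $n_y>n_u$, duality is excluded by $\mathrm{rank}\,\tilde R\leq n_u<\mathrm{rank}\,Q$. If $n_y=n_u$, then $k\geq2$, and by Remark~\ref{remtranspose} for the pair $(\bar A,E)$ duality occurs for all $i$ or for none. In the first case we replace $\tilde G$ by its dual.

By the same remark the similarities for different $i$ agree up to scalars. They span the solution space of a system of real linear equations. Hence there is one real matrix $S$ with
\[
\tilde A_l=SA_lS^{-1}\ \ (0\leq l\leq m),\quad\tilde E=SES^{-1},\quad\tilde Q=tS^{-T}QS^{-1},\quad\tilde R=t^{-1}SRS^T.
\]
The weights are positive semidefinite, so $t>0$, and scaling $S$ makes $t=1$. Since $B$ and $C$ have full rank, we get $\tilde B=SBV$ and $\tilde C=UCS^{-1}$ with $U,V$ real orthogonal. In class (I) the relation for $\tilde E$ gives $V\tilde D^TU=D^T$, that is, $\tilde D=UDV$. This proves (\ref{similar}) and the theorem. \hfill$\Box$

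\begin{remark}\rm
In class (II), once the traces were known to agree, only $\tr G^\dagger G$ was used. So in this class the conclusion also holds if $G(j\omega)$ and $\tilde G(j\omega)$ have the same Frobenius norm on a bounded infinite set.
\end{remark}

\subsection{Number of frequency points}

The transformations (\ref{similar}) form a group, whose stabilizer at a generic system is finite by Remark~\ref{remtranspose}. Subtracting its dimension from the number of free parameters gives
\[
r=mn^2+n(n_u+n_y)+m-\binom{n_u}{2}-\binom{n_y}{2}+
\left\{\begin{array}{ll}n_un_y+1&\mbox{in class (I)},\\0&\mbox{in class (II)}.\end{array}\right.
\]
We use the sets definable in the o-minimal structure $\R_{\rm an}$, see \cite{DM}. They include all sets described by first order formulas in polynomials and in analytic functions restricted to compact boxes. They obey the usual rules for the dimension of images and fibres. A definable subset of $\R^N$ has measure zero if and only if its dimension is less than $N$, and the same then holds for its closure. The first part of the next proof follows an argument of Sontag \cite{sontag}.

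\begin{theorem}\label{theosamples}
Let Assumption~\ref{asintro} hold, and let $J$ be a compact interval of positive length.
\begin{enumerate}
\item Let $G$ be generic in class {\rm(I)} or {\rm(II)}. For almost all $(\omega_1,\ldots,\omega_{r+1})\in J^{r+1}$, every $\tilde G$ in the same class and with the same $n,m,n_u,n_y$ that satisfies
\[
\sigma_1(\tilde G(j\omega_i))=\sigma_1(G(j\omega_i)),\qquad1\leq i\leq r+1,
\]
is equivalent to $G$.
\item For any $r-1$ fixed frequencies, almost every system in the class has the same gains at these frequencies as an inequivalent system in the class.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.\ } It suffices to consider delays bounded by an integer, since a countable union of null sets is null.

Let $y$ consist of the free delays of $\tilde G$ and the coefficients of $\tilde d\tilde d^\dagger\tilde\chi$, regarded as a polynomial in $\lambda,\mu$ and formal variables $z_i^{\pm1}$. These coefficients are polynomial invariants of the group (\ref{similar}). So $y$ ranges over a semialgebraic set of dimension at most $r$. Let $\rho(y,\omega)$ be the resultant in $\mu$ of $dd^\dagger\chi$ and $\tilde d\tilde d^\dagger\tilde\chi$, evaluated at $\lambda=j\omega$. It is definable, and analytic in $\omega$. The set
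\[
\{(y,\omega_1,\ldots,\omega_{r+1}):\ \rho(y,\cdot)\not\equiv0\mbox{ on }J,\ \ \omega_i\in J,\ \ \rho(y,\omega_i)=0\mbox{ for all }i\}
\]
has finite fibres over $y$. Its dimension is therefore at most $r$, and its projection to $J^{r+1}$ is null. For frequencies outside this projection, equal gains force $\rho(y,\cdot)\equiv0$. Then the two systems share a singular value at all but finitely many $\omega\in J$, and Theorem~\ref{theomain} applies.

For the second statement, note that the systems equivalent to a generic $G$ form finitely many orbits of the group. This follows from (\ref{similar}). In the scalar case of class (I) it follows from Proposition~\ref{proprigid}, applied to the triples (\ref{slice}), which are joined by their common irreducible pair $(\bar A,E)$. On the other hand, the map that assigns $r-1$ gains to a system is definable. At almost every point its fibre has codimension at most $r-1$, while an orbit has codimension $r$. \hfill$\Box$

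\subsection{Consequences}

The arithmetic conditions in the definition of a generic system can be traded for an a priori bound on the delays.

\begin{corollary}\label{colopen}
Let Assumption~\ref{asintro} hold, and consider the systems of class {\rm(I)} or {\rm(II)} with given $n,m,n_u,n_y$ and delays at most $1$. They contain an open and dense subset of full measure, whose members are determined among these systems, up to equivalence, by $\sigma_1(G(j\omega))$ for $\omega\in J$.
\end{corollary}

\noindent\textbf{Proof.\ } The set of systems that are not so determined is definable, because equivalence can be tested on $J$. It is null by Theorem~\ref{theomain}, hence so is its closure. \hfill$\Box$

We now return to the quantities that occur in the computation of $\Hi$ norms.

\begin{corollary}\label{colnorm}
Let Assumption~\ref{asintro} hold. Let $G$ be stable and generic in class {\rm(I)} or {\rm(II)}, and let $\tilde G$ be a stable system (\ref{transfer}) with the same $n,m,n_u,n_y$. Each of the following conditions implies that they are equivalent.
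\begin{enumerate}
\item The operators $\Lxi$ and $\tilde{\mathcal{L}}_\xi$ are defined and have a common imaginary axis eigenvalue for infinitely many $\xi$ in a compact subinterval of $(\sigma_1(D),\infty)$.
\item $\|wG\|_{\Hi}=\|w\tilde G\|_{\Hi}$ for all stable proper scalar rational weights $w$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Proof.\ } In the first case Proposition~\ref{propintro} gives infinitely many frequencies with a common singular value. They are bounded, since $\sigma_1(G(j\omega))\to\sigma_1(D)$ as $|\omega|\to\infty$. In the second case take $w=\varepsilon\lambda/(\lambda^2+\varepsilon\lambda+\omega^2)$ with $\omega>0$. As $\varepsilon\to0+$ the two norms tend to $\sigma_1(G(j\omega))$ and $\sigma_1(\tilde G(j\omega))$. In both cases Theorem~\ref{theomain} applies. \hfill$\Box$

\section{Examples}\label{secex}

The first example shows that delays are responsible for the uniqueness.

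\begin{example}\label{exfree}\rm
Let $G(\lambda)=C(\lambda I-A)^{-1}B+D$, with $n\geq n_y\geq n_u$ and $n_y\geq2$. The polynomial $dd^\dagger\chi$ has degree $n_u$ in $\mu$, it is even and of degree $2n$ in $\lambda$, and its leading coefficient is fixed. The whole plot thus depends on at most $(n_u+1)(n+1)-1$ numbers. There are $n^2+n(n_u+n_y)+n_un_y$ parameters. By the uniqueness of minimal realizations, the systems equivalent to a minimal one form a set of dimension at most $n^2+\binom{n_u}{2}+\binom{n_y}{2}$. For almost every system, the dimension of the set with the same plot exceeds this by at least
\[
n(n_y-1)-\binom{n_y-n_u}{2}>0.
\]
For $n=10$ and $n_u=n_y=2$ this leaves at least ten undetermined parameters, although both singular values are known at all frequencies. Now take the same dimensions in class (I) with $m=1$. Then $r=144$, and by Theorem~\ref{theosamples} the largest singular value at $145$ frequencies in general position determines a generic system up to equivalence.
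\end{example}

The second example shows that an exceptional set cannot be avoided.

\begin{example}\rm
Let $g\neq0$ be a scalar system of class (II) and order $n-1$. The systems
\[
G(\lambda)=\frac{\lambda-1}{\lambda+2}\,g(\lambda),\qquad\tilde G(\lambda)=\frac{\lambda+1}{\lambda+2}\,g(\lambda)
\]
belong to class (II) with order $n$. They have the same gain but are not equivalent. The classical reflection of a zero survives here because that zero is not affected by the delays.
\end{example}

\section{Discussion and concluding remarks}\label{seccon}

For systems of order at least $\max\{3,n_u,n_y\}$ in the classes (I) and (II), the singular value plot is generically a complete invariant. The same is true of the family of all frequency weighted $\Hi$ norms. The reason is that the delays turn the characteristic function of $\Lxi$ into a polynomial in several independent variables. This polynomial contains a determinantal surface, whose representations are discrete, and the remaining data select one of them and its transpose.

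The scope of the results is limited in three ways.
\begin{itemize}
\item The proof needs two delays, since with one delay the surface is replaced by a curve. It does not cover $m=1$ with $D=0$ or with $\tau_0$ fixed at zero. We do not know whether generic uniqueness holds there for multivariable systems.
\item The competing system must have the same order and number of state delays. In class (II) some bound on the order is necessary, because a rational all-pass factor can always be appended.
\item The results concern exact data. We give no reconstruction algorithm and no bound on the conditioning, which should be expected to be poor for a short frequency interval.
\end{itemize}

\end{document}
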